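\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Reg{\mathit{Regret}}

\title{Stochastic Online Aggregation with unbounded gradients.\\ Minimax rates and the price of linearization.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax stochastic regret of aggregating $K$ experts from gradients under stochastic exp-concavity. It is not bounded in time, even for sub-gaussian gradients. It is of order $\sqrt{\log T}\log K$ when $K$ is large and $K\log\log\log T$ when $T$ is large. Without a tail assumption it grows as $K\log\log T$. One any-time algorithm, with cost $O(K)$ per step, attains all these rates. Adapting to the exp-concavity constant raises the sub-gaussian rate to $K\log\log T/\log\log\log T$, and no scale-free algorithm does better. These lower bounds are due to the linearization of the losses: with $K+1$ loss values per step, the regret is $O(\log K)$ whatever the tails.
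\end{abstract}

\section{Introduction}

An aggregation algorithm chooses weights $\pi_t$ in the simplex $\Lambda_K$, with vertices $e_1,\ldots,e_K$, before a random loss function $\ell_t$ is drawn. In the Stochastic Online Aggregation (SOA) analysis of \citet{W24}, its performance is the stochastic regret
\begin{equation}\label{eq:regret}
\Reg_T=\max_{1\le i\le K}\sum_{t=1}^T\big(L_t(\pi_t)-L_t(e_i)\big),\qquad L_t=\E[\ell_t\mid\mathcal F_{t-1}].
\end{equation}
Algorithms such as Bernstein Online Aggregation (BOA) and Squint \citep{W17,KvE15} are applied to the linearized losses, so they only use the gradients $\nabla\ell_t(\pi_t)$. We call such algorithms first-order.

For deterministic exp-concave losses the optimal regret is of order $\log K$, whatever $T$. For unbounded gradients two kinds of guarantees are known. The first is logarithmic in $K$ but linear in the largest gradient \citep{MKvE19,OH21}, which is of order $\sqrt{\log T}$ in a sub-gaussian environment. The second, proved by \citet[Theorem 9]{W24} for a scale-free BOA, is of order $(K\log\log T)^2$. Section 4.2 of that paper asks for an algorithm that is optimal in both the deterministic and the unbounded stochastic settings. To answer, one must know how much of this growth in $K$ and $T$ is necessary.

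Our main result, in Section \ref{sec:lower}, is that a first-order algorithm cannot avoid both the linear dependence on the largest gradient and a linear dependence on $K$. Let $\alpha$ be the stochastic exp-concavity constant. If the gradients can reach the size $H/\alpha$, however rarely, the regret can be made as large as a constant times $\rho(K,H)/\alpha$, where
\begin{equation}\label{eq:rho}
\rho(K,H)=\begin{cases}H\log(eK/H),&1\le H\le K,\\[2pt] K\log\big(e\log H/\log K\big),&H\ge K.\end{cases}
\end{equation}
If $\alpha\le1$ is unknown and the gradients can reach the size $H$, then $\rho$ is replaced by
\begin{equation}\label{eq:rhotilde}
\widetilde\rho(K,H)=\frac{K\log H}{\log(K\log H)},\qquad H\ge 2K.
\end{equation}
In Section \ref{sec:upper} we match both lower bounds with any-time valid upper bounds. This gives the following minimax orders of $\alpha\Reg_T$ for first-order algorithms, at a fixed confidence level and for $T$ large. Corollary \ref{cor:minimax} is the precise statement.
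\begin{center}
\begin{tabular}{lcc}
\toprule
Gradients & $\alpha$ known & $\alpha$ unknown\\
\midrule
Sub-gaussian & $K\log\log\log T$ & $K\log\log T/\log\log\log T$\\
No tail assumption & $K\log\log T$ & $K\log T/\log\log T$\\
\bottomrule
\end{tabular}
\end{center}

In Section \ref{sec:logK} we show that the rate $\log K$ is recovered in two cases. The first is the Bernstein moment condition assumed by \citet{W24}, when its constants are known. That condition looks like a small refinement of sub-gaussianity, but it changes the minimax rate. The second is when the algorithm can evaluate the loss functions, and then no tail condition is needed. For known $\alpha$ the question above is thus settled. One first-order algorithm is optimal among first-order algorithms in both settings, although the two rates differ. One algorithm using loss values has the deterministic rate in both.

The closest results concern heavy-tailed experts. \citet{MEH25} remove the largest loss from adaptive regret bounds for linear losses with finite variance. They also obtain an $O(\log(KT))$ expected regret for the quadratic loss when the outcomes are observed. \citet{SI26} find the minimax and gap-dependent expected regrets of linear losses under moment conditions. All these rates are logarithmic in $K$. \citet{LGW26} clip sub-exponential gradients under stochastic exp-concavity and obtain comparator-adaptive bounds of order $\sqrt T$, up to logarithms. We know of no earlier lower bound for SOA under stochastic exp-concavity that is linear in $K$, or unbounded in $T$, for all first-order algorithms.

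Rare large observations are a standard tool for lower bounds \citep{BCL13,SI26}, and \citet{CB17} exploit sudden increases of the gradients on unbounded domains. In our construction the size of the rare observation is the inverse of the current weight, and the algorithm is prevented from making that weight small. Our algorithms build on the Prod update \citep{CMS07} with multiple learning rates \citep{GSvE14,KvE15} and on the null updates of \citet{OH21}.

\section{Preliminaries and assumptions}\label{sec:prel}

Throughout, $K\ge2$, $0<\delta<1$, and $c,C$ are positive numerical constants that may change from line to line. We write $\E_{t-1}$ and $\P_{t-1}$ for conditioning on $\mathcal F_{t-1}$, and $\pi(A)=\sum_{i\in A}\pi_i$. The longer proofs are in Appendix \ref{app:proofs}.

The weights $\pi_t$ are $\mathcal F_{t-1}$-measurable and the loss $\ell_t:\Lambda_K\to\mathbb R$ is $\mathcal F_t$-measurable. This covers the aggregation of predictors $\mathbf x_t$, through the loss $\pi\mapsto\ell_t(\mathbf x_t\pi)$. An \emph{environment} specifies the conditional distributions of the losses. As in \citet{W24}, the distribution of $\ell_t$ may depend on the past, including $\pi_t$.

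\begin{definition}
An algorithm is \emph{first-order} if it draws $\pi_t$ from a distribution that depends only on $(\pi_s,\ell_s(\pi_s),\nabla\ell_s(\pi_s))_{s<t}$. It is \emph{scale-free} if this distribution is unchanged when all the losses are multiplied by the same positive number.
\end{definition}

We use the notation
\begin{gather*}
r_{t,i}=\nabla\ell_t(\pi_t)^T(\pi_t-e_i),\qquad v_{t,i}=\E_{t-1}[r_{t,i}^2],\qquad D_t=\max_i|r_{t,i}|,\qquad M_T=\max_{t\le T}D_t,\\
\Delta_{t,i}=L_t(\pi_t)-L_t(e_i),\qquad R_{T,i}=\sum_{t\le T}\Delta_{t,i}.
\end{gather*}
Note that $\sum_i\pi_{t,i}r_{t,i}=0$. The next two conditions are those of \citet{W24}.

\medskip\noindent{\bf (H1)} The losses are continuously differentiable. They and their gradients are integrable, and $\nabla L_t=\E_{t-1}[\nabla\ell_t]$.

\medskip\noindent{\bf (H2)} There is $\alpha>0$ such that, a.s., for all $t\ge1$ and $x,y\in\Lambda_K$,
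\[
L_t(y)\le L_t(x)+\nabla L_t(y)^T(y-x)-\frac\alpha2\E_{t-1}\big[(\nabla\ell_t(y)^T(y-x))^2\big].
\]

\begin{proposition}\label{prop:var}
Under {\bf (H1)} and {\bf (H2)} we have $\Delta_{t,i}\le\E_{t-1}[r_{t,i}]-\alpha v_{t,i}/2$ and $v_{t,i}\le6/\alpha^2$.
\end{proposition}
\begin{proof}
The first inequality is {\bf (H2)} with $(y,x)=(\pi_t,e_i)$. Add it to {\bf (H2)} with $(y,x)=(e_i,\pi_t)$. With $a^2=v_{t,i}$ and $b^2=\E_{t-1}[(\nabla\ell_t(e_i)^T(e_i-\pi_t))^2]$, $a,b\ge0$, we get $\alpha(a^2+b^2)/2\le a+b$. Hence $(\alpha a-1)^2\le2$.
\end{proof}

So stochastic exp-concavity already bounds the variances. We consider two further conditions on the tails, with a constant $G>0$.

\medskip\noindent{\bf (H3)} $\E_{t-1}[r_{t,i}^{2k}]\le k!\,G^{2(k-1)}v_{t,i}$ a.s., for all $k,t\ge1$ and all $i$.

\medskip\noindent{\bf (H4)} $\E_{t-1}[\exp(D_t^2/G^2)]\le2$ a.s., for all $t\ge1$.

\medskip
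Condition {\bf (H4)} is conditional sub-gaussianity in the usual sense. Condition {\bf (H3)} is the directional part of the assumption with the same name in \citet{W24}. The full assumption implies {\bf (H4)}, with another constant, by Proposition 3 there.

The functions $\rho$ and $\widetilde\rho$ are non-decreasing in $H$. They satisfy $\rho(K,H)\ge H\wedge K$ and $\widetilde\rho(K,H)\ge K/2$. Differentiating $\log\rho$ with respect to $\log H$ gives
\begin{equation}\label{eq:doubling}
\rho(K,uH)\le u^2\rho(K,H),\qquad u\ge1.
\end{equation}

\section{First-order algorithms cannot achieve a bounded stochastic regret}\label{sec:lower}

\subsection{Pushes and threats}

Let $0<\alpha\le1$. At step $t$ the environment selects a set of experts $A$, of weight $z=\pi_t(A)$, and a random variable $\xi$ with $u=\E_{t-1}[\xi^2]\le1/16$. The loss is the convex quadratic function
\begin{equation}\label{eq:loss}
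\ell_t(\pi)=\xi\,(\pi(A)-z)+2\alpha u\,(\pi(A)-z)^2 .
\end{equation}
The algorithm observes $\ell_t(\pi_t)=0$ and $\nabla\ell_t(\pi_t)=\xi\mathbf 1_A$, which do not depend on $\alpha$. Moreover $D_t\le|\xi|$. Given $h\ge1$ and an integer $n\ge h^2$, we use three kinds of steps.
\begin{itemize}
\item In an \emph{idle} step, $\xi=0$ and the loss is null.
\item In a \emph{push} on $A$, allowed when $z\le1/2$, we take $\xi=-1/4$.
\item In a \emph{threat} on $A$, allowed when $z\ge1/h$, we take $\xi=1/(4z)$ with probability $1/(2n)$, and $\xi=0$ otherwise. We call the first outcome a \emph{spike}.
\end{itemize}

\begin{proposition}\label{prop:moves}
These losses satisfy {\bf (H1)} and {\bf (H2)}, and $\Delta_{t,i}$ has the following lower bounds.
\[
\begin{array}{l|cc}
 & i\in A & i\notin A\\ \hline
\text{push} & 1/16 & -z/2\\
\text{threat} & -(h+\alpha h^2)/(8n) & 1/(16n)
\end{array}
\]
\end{proposition}
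\begin{proof}
We have $u=1/16$ in a push and $u=1/(32nz^2)\le1/32$ in a threat. With $d=x(A)-y(A)$,
\[
L_t(x)-L_t(y)-\nabla L_t(y)^T(x-y)=2\alpha ud^2,\qquad \E_{t-1}[(\nabla\ell_t(y)^T(y-x))^2]\le(2u+32u^2)d^2\le4ud^2 .
\]
This proves {\bf (H2)}. In a push, $\Delta_{t,i}$ equals $(1-z)/4-\alpha(1-z)^2/8$ on $A$ and $-z/4-\alpha z^2/8$ outside $A$. In a threat, it equals $-(1-z)/(8nz)-\alpha(1-z)^2/(16nz^2)$ on $A$ and $1/(8n)-\alpha/(16n)$ outside $A$.
\end{proof}

Here is the idea for two experts and $\alpha=1$. Suppose that the regret against expert 2 is $-\Gamma$, and let $h$ be a large multiple of $\Gamma$. If the weight of expert 2 stays below $1/h$, repeated pushes make the regret against it large, at a small cost against expert 1. The algorithm must therefore keep this weight above $1/h$, even after a long run of null gradients. But threats look like idle steps until a spike occurs. A run of $n$ threats adds a constant to the regret against expert 1, and replaces $\Gamma$ by about $h^2$. This squaring can be repeated about $\log\log H$ times before the spikes exceed $H$. The gain does not depend on $n$, so the spikes may be as rare as the horizon permits.

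\subsection{The lower bounds}

Let $H\ge1$, and let $n\ge H^2$ and $T\ge nH^2\log_2K$ be integers. Our environments satisfy
\begin{equation}\label{eq:spike}
D_t\le H\qquad\text{and}\qquad\P_{t-1}(D_t>1/4)\le\frac1{2n}\qquad\text{a.s., }t\ge1.
\end{equation}
The algorithm may be randomized and may know $H$, $n$ and $T$.

\begin{theorem}\label{th:lower}
For every $\alpha>0$ and every first-order algorithm, there is an environment satisfying {\bf (H1)}, {\bf (H2)}, and \eqref{eq:spike} with $\alpha D_t$ in place of $D_t$, such that
\[
\P\Big(\Reg_T\ge\frac c\alpha\,\rho(K,H)\Big)\ge\frac15 .
\]
\end{theorem}

When $\alpha$ is unknown, the algorithm cannot rely on the term $\alpha h^2$ of Proposition \ref{prop:moves}. The spikes then only need to grow geometrically.

\begin{theorem}\label{th:lowerad}
Let $H\ge2K$. For every first-order algorithm, there are $\alpha\in[1/H,1]$ and an environment satisfying {\bf (H1)}, {\bf (H2)} and \eqref{eq:spike} such that
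\[
\P\Big(\Reg_T\ge\frac c\alpha\,\widetilde\rho(K,H)\Big)\ge\frac15 .
\]
If the algorithm is scale-free, this holds with $\alpha=1$.
\end{theorem}

\section{Prod with strikes achieves the minimax rates}\label{sec:upper}

\subsection{Known stochastic exp-concavity constant}

The Prod update multiplies the wealth of expert $i$ by $1+\eta_ir_{t,i}$. It fails when $r_{t,i}$ is below a threshold $-b$ of order $-1/\eta_i$. In that case we skip the update for all the experts and give a \emph{strike} to expert $i$. Under {\bf (H2)}, a skipped step costs at most $1/\alpha$, however large the gradient.

A few strikes certify that $\sum_tv_{t,i}$ exceeds $b^{3/2}$, in units where $\alpha=1$. The negative term in Proposition \ref{prop:var} then pays for raising the threshold to $b^{5/4}$. So each expert goes through $O(\log\log M_T)$ thresholds. When the gradients are bounded by $H<K$, an initial level $0$ ensures that only $O(H)$ experts can receive strikes.

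Algorithm \ref{alg:known} is written for $\alpha=1$. In general it is applied to the losses $\alpha\ell_t$, which satisfy {\bf (H2)} with constant $1$.

\begin{algorithm}[ht]
\caption{Prod with strikes}\label{alg:known}
{\bf Parameter:} $\delta$. Run the phases $H=16,32,64,\ldots$ in turn.\\
{\bf Initialization of phase $H$:} Put every expert at level $j_i=0$ with wealth $w_i=(H\wedge K)/K$. Set
\[
b_0=H,\qquad b_j=H^{(5/4)^{j-1}/2}\ \ (j\ge1),\qquad \lambda_j=\log(Kb_j^4/\delta),\qquad m_j=\lceil4\lambda_j/\log b_j\rceil .
\]
{\bf At each step $t$:}\\
1. Move up one level every expert of level $0$ with $w_i\ge1$, and every expert of level $j\ge1$ with $m_j$ strikes at that level. An expert entering level $j$ has its wealth reset to $2^{-j-1}$.\\
2. Predict $\pi_{t,i}\propto w_i/b_{j_i}$ and observe $r_t$.\\
3. If $H<K$ and $D_t>H$, end the phase. Otherwise, if $r_{t,i}<-b_{j_i}$ for some experts, give each of them a strike. Otherwise, update $w_i\leftarrow w_i\big(1+(r_{t,i}\wedge1)/(16b_{j_i})\big)$ for all $i$.
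\end{algorithm}

\begin{theorem}\label{th:upper}
Assume {\bf (H1)} and {\bf (H2)}, and let $H_T=1\vee\alpha M_T$. With probability at least $1-\delta$, Algorithm \ref{alg:known} satisfies
\[
\Reg_T\le\frac C\alpha\Big(\rho(K,H_T)+(H_T\wedge K)\log(\delta^{-1})\Big)\qquad\text{for all }T\ge1.
\]
\end{theorem}

The algorithm needs neither the horizon nor any information on the tails. In a deterministic environment, Proposition \ref{prop:var} gives $H_T\le\sqrt6$, and the choice $\delta=1/2$ yields the optimal regret $O(\log K/\alpha)$.

\subsection{Adaptation to an unknown constant}

We now only know an upper bound on $\alpha$, which we normalize to $1$. Each expert holds one account per learning rate, as in \citet{KvE15}, and strikes close the accounts with the largest rates. There are countably many accounts, as we are only concerned with the regret here.

\begin{algorithm}[ht]
\caption{Prod with strikes, adaptive version}\label{alg:ad}
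{\bf Parameter:} $\delta$. Set $b_1=1$ and, for $j\ge1$,
\[
\gamma_j=(Kj)^{1/4},\qquad b_{j+1}=\gamma_jb_j,\qquad\lambda_j=\log(4Kj^2/\delta),\qquad m_j=\lceil2\lambda_j/\log\gamma_j\rceil .
\]
{\bf Initialization:} Levels $j_i=1$ and wealths $w_{i,l}=1/(Kl(l+1))$, $l\ge1$. The account $(i,l)$ is open as long as $2^l\ge b_{j_i}$.\\
{\bf At each step $t$:}\\
1. Move up one level every expert of level $j$ with $m_j$ strikes at that level.\\
2. Predict $\pi_{t,i}\propto\sum_{l:\,(i,l)\text{ open}}2^{-l}w_{i,l}$ and observe $r_t$.\\
3. If $r_{t,i}<-b_{j_i}$ for some experts, give each of them a strike. Otherwise, update $w_{i,l}\leftarrow w_{i,l}(1+2^{-l}r_{t,i}/16)$ for all open accounts.
\end{algorithm}

\begin{theorem}\label{th:upperad}
Assume {\bf (H1)} and {\bf (H2)} with $0<\alpha\le1$. With probability at least $1-\delta$, Algorithm \ref{alg:ad} satisfies
\[
\Reg_T\le\frac C\alpha\Big(\widetilde\rho(K,M_T\vee2K)\log(e/\delta)+\log\log(8/\alpha)\Big)\qquad\text{for all }T\ge1.
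\]
\end{theorem}

\subsection{The minimax rates}

Fix $\delta<1/5$. For a class of environments satisfying {\bf (H1)} and {\bf (H2)}, let $\mathcal R_T$ be the infimum of the numbers $x$ such that some first-order algorithm has $\P(\alpha\Reg_T>x)\le\delta$ on the whole class. The constants implicit in $\asymp$ depend only on $\delta$.

\begin{corollary}\label{cor:minimax}
\begin{enumerate}
\item For a given $\alpha$, under {\bf (H4)} with $\alpha G\ge1$, and for $T\ge C(\alpha G\log_2K)^5$,
\[\mathcal R_T\asymp\rho\big(K,\alpha G\sqrt{\log T}\big).\]
\item For a given $\alpha$, with no tail condition, and for $T\ge(2K)^8$,
\[\mathcal R_T\asymp K\log(\log T/\log K).\]
\item For $\alpha$ ranging over $[1/\log T,1]$, under {\bf (H4)} with $G=1$, and for $\log T\ge CK^2$,
\[\mathcal R_T\asymp K\log\log T/\log(K\log\log T).\]
\item For $\alpha$ ranging over $[1/T,1]$, with no tail condition, and for $T\ge(2K)^8$,
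\[\mathcal R_T\asymp K\log T/\log(K\log T).\]
\end{enumerate}
For scale-free algorithms, the lower bounds in 3 and 4 already hold with $\alpha=1$.
\end{corollary}
\begin{proof}
In 1 and 2 we rescale to $\alpha=1$. For the lower bounds in 1 and 3, take $n=\lfloor\sqrt T\rfloor$ and $H=G\sqrt{\log n}$. Then \eqref{eq:spike} gives $\E_{t-1}[\exp(D_t^2/G^2)]\le e^{1/16}+1/2\le2$. For 2 and 4, take $H=T^{1/8}$ and $n=\lceil H^2\rceil$. In each case the assumption on $T$ ensures that Theorem \ref{th:lower} or Theorem \ref{th:lowerad} applies.

For the upper bounds we use Markov's inequality and a union bound. With probability at least $1-\delta/2$ we have $M_T^2\le G^2\log(4T/\delta)$ under {\bf (H4)}. Without it, Proposition \ref{prop:var} gives $\alpha^2M_T^2\le12KT/\delta$ with that probability. We conclude with Theorems \ref{th:upper} and \ref{th:upperad} at level $\delta/2$ and \eqref{eq:doubling}. The term $\log\log(8/\alpha)$ is dominated on the stated ranges of $\alpha$.
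\end{proof}

In particular, a term $G\sqrt{\log T}\log K$, proportional to the largest deviation, is unavoidable when $K\ge(\alpha G)^2\log T$. Item 3 is to be compared with the rate $(K\log\log T)^2$ of \citet{W24}. The square can be removed, under the weaker condition {\bf (H4)}, by an algorithm that is given $\delta$ and an upper bound on $\alpha$. Under {\bf (H4)}, no scale-free first-order algorithm improves on $K\log\log T$ by more than a factor of order $\log(K\log\log T)$.

\section{Bernstein moments or loss values restore the rate $\log K$}\label{sec:logK}

In a threat, all the variance comes from an event that is almost never observed. Condition {\bf (H3)} excludes this for spikes much larger than $G$. An influence function in the style of \citet{C12} then gives a bounded regret.

\begin{proposition}\label{prop:bern}
Assume {\bf (H1)}, {\bf (H2)} and {\bf (H3)}. Let $\varphi(x)=1/(1-x+2x^2)$ and $\eta=(\alpha/4)\wedge(6G)^{-1}$. With probability at least $1-\delta$, the weights $\pi_{t+1,i}\propto w_{t,i}=\prod_{s\le t}\varphi(\eta r_{s,i})$ satisfy $\Reg_T\le2\eta^{-1}\log(2K/\delta)$ for all $T\ge1$.
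\end{proposition}
\begin{proof}
Since $0<\varphi\le8/7$, we have
\[
\varphi(x)=1+x-x^2+(2x^4-3x^3)\varphi(x)\le1+x-x^2/2+9x^4 .
\]
Condition {\bf (H3)} with $k=2$ yields $\E_{t-1}[\varphi(\eta r_{t,i})]\le1+\eta\E_{t-1}[r_{t,i}]$. As $\sum_iw_{t-1,i}r_{t,i}=0$, the sum $\sum_iw_{t,i}$ is a supermartingale starting from $K$. By Proposition \ref{prop:var}, $\E_{t-1}[1/\varphi(\eta r_{t,i})]\le1-\eta\Delta_{t,i}$. So each $e^{\eta R_{t,i}}/w_{t,i}$ is a supermartingale starting from $1$. By Ville's inequality, these $K+1$ processes all stay below $2K/\delta$ with probability at least $1-\delta$.
\end{proof}

Gradients with $D_t\le G$ satisfy {\bf (H3)}. By Theorem \ref{th:lower}, the order $G\log K$ of this bound is therefore optimal for first-order algorithms when $1\le\alpha G\le\sqrt K$.

The quadratic term in \eqref{eq:loss} is invisible at $\pi_t$, but it can be seen at other points. \citet{HZC23} evaluate bounded exp-concave losses at the midpoints between the prediction and the experts. We show that clipped midpoint losses work under {\bf (H2)} alone. Define
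\[
Z_{t,i}=\alpha\Big(\ell_t(\pi_t)-\ell_t\Big(\frac{\pi_t+e_i}2\Big)\Big),\qquad\pi_{t+1,i}\propto\prod_{s\le t}\Big(1+\frac{(Z_{s,i}\wedge5)\vee(-5)}{40}\Big).
\]

\begin{theorem}\label{th:values}
Assume {\bf (H1)} and {\bf (H2)}. With probability at least $1-\delta$, these weights satisfy
\[
\Reg_T\le\frac{160}\alpha\log(2K/\delta)\qquad\text{for all }T\ge1.
\]
In a deterministic environment they satisfy $\Reg_T\le80\log(K)/\alpha$.
\end{theorem}

The order $\log K/\alpha$ is optimal whatever the feedback, by the halving argument at the start of the proof of Lemma \ref{lem:stages}.

\section{Conclusion and future works}

With bounded gradients of order $1/\alpha$, linearizing stochastically exp-concave losses only costs a constant factor. With unbounded gradients, it raises the minimax regret from $\log K/\alpha$ to $\rho(K,H)/\alpha$, where $H/\alpha$ is the largest gradient that the tails allow before time $T$. Adaptation to $\alpha$ has a further cost.

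Our numerical constants are far from sharp, and we do not claim that the dependence on $\delta$ is optimal. The environments of Section \ref{sec:lower} react to the weights, as the SOA analysis permits. We do not know the minimax rate of first-order algorithms for iid losses.

\appendix

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorems \ref{th:lower} and \ref{th:lowerad}}

We group the steps in blocks of length $n$. The \emph{past} of a block consists of the weights and gradients of all earlier steps. Once a construction is over, the remaining steps are idle.

\begin{lemma}\label{lem:block}
Let $h\le H$, and let $\mathcal A$ be a non-empty family of at most $h/2$ disjoint sets of experts, both determined by the past. The environment can play a block of one of the two types below. The type and the target are determined by the past. The block has a score $X\in[0,1]$ whose expectation given the past is at least $1/4$.
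\begin{itemize}
\item \emph{Push block.} A fraction $X$ of the sets of $\mathcal A$ is pushed. The regret against their members increases by at least $1/16$. The regret against any other expert decreases by at most $|\mathcal A|/(2h)$.
\item \emph{Threat block with target $A\in\mathcal A$.} The regret against any expert outside $A$ increases by at least $X/16$. The regret against a member of $A$ decreases by at most $(h+\alpha h^2)/8$.
\end{itemize}
Condition \eqref{eq:spike} holds, and the joint distribution of the weights, gradients and scores does not depend on $\alpha\in(0,1]$.
\end{lemma}
\begin{proof}
Call a set \emph{light} at a given step if its weight is less than $1/h$. Let $q(s,A)$ be the probability, given the past, that $A$ would be light at step $s$ of the block if all the steps of the block were idle.

Suppose that for some $s$ the average of $q(s,A)$ over $A\in\mathcal A$ is at least $1/2$. At the first such step, push on the union of the light sets of $\mathcal A$, if there are any. All other steps are idle. This union has weight at most $|\mathcal A|/h\le1/2$, and the fraction $X$ of light sets has expectation at least $1/2$.

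Otherwise, some $A\in\mathcal A$ satisfies $\sum_sq(s,A)<n/2$. Take the first such set as the target. Until the first spike, play a threat on $A$ whenever $A$ is not light. All other steps are idle. Let $nX$ be the number of threats. We may generate the spikes from $n$ Bernoulli variables of parameter $1/(2n)$, independent of each other and of the randomness of the algorithm. With probability at least $1/2$ they all vanish. On that event the algorithm has the same feedback as in an idle block. Hence the expectation of $X$ is at least $(2n)^{-1}\sum_s(1-q(s,A))\ge1/4$.

In both cases the regret bounds follow from Proposition \ref{prop:moves}.
\end{proof}

The next lemma gives the first regime of \eqref{eq:rho}.

\begin{lemma}\label{lem:stages}
For every first-order algorithm, there is an environment with $\alpha=1$ satisfying \eqref{eq:spike} in which $\Reg_T\ge c\rho(K,H\wedge K)$ with probability at least $1/2$.
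\end{lemma}
\begin{proof}
Start from $2^{\lfloor\log_2K\rfloor}$ experts. At each step, split the remaining experts into two halves, push on a half of weight at most $1/2$, and keep that half. The regret against the last expert is at least $\lfloor\log_2K\rfloor/16$. This proves the lemma when $H\wedge K<2^{21}$.

Otherwise, let $k\ge2^{11}$ be the largest multiple of $32$ not exceeding $2^{-10}(H\wedge K)$. Set
\[
h=2^{10}k,\qquad N=k/32,\qquad S=1+\lfloor\log_{32}(K/k)\rfloor .
\]
We play $S$ stages of $N$ blocks, which takes $nNS\le T$ steps. We maintain a set $U$ of surviving experts, initially all of them.

In a stage, choose $k$ disjoint subsets of $U$ with $\lfloor|U|/k\rfloor$ elements each. Play $N$ blocks, where $\mathcal A$ consists of the subsets that have not yet been a target. Let $\mathcal S$ be the family of subsets that are never a target during the stage. Give a set of $\mathcal S$ one point whenever it is pushed, and $X$ points in a threat block of score $X$. The new $U$ is the union of the $k/16$ sets of $\mathcal S$ with the most points. Its size is at least $|U|/32$, so that $|U|\ge k$ at the start of each of the $S$ stages.

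There are at most $N$ targets in a stage. So a block of score $X$ gives at least $Xk-N$ points in total to the sets of $\mathcal S$, and at most one point to each. Call the stage successful if its scores sum to at least $N/8$. The total number of points is then at least $3Nk/32$. The sets with fewer than $N/32$ points account for at most $Nk/32$ points, and no set has more than $N$. Therefore at least $k/16$ sets have $N/32$ points or more.

By Lemma \ref{lem:block}, the regret against a survivor increases by at least $N/512-N/2048$ in a successful stage. It decreases by at most $Nk/(2h)=N/2048$ in any other stage. By \eqref{eq:azuma}, a stage fails with probability at most $e^{-N/32}\le1/4$. By Markov's inequality, at least half of the stages succeed with probability at least $1/2$. In that case $\Reg_T\ge SN/2048\ge c\rho(K,H\wedge K)$.
\end{proof}

The growth in $H$ beyond $K$ comes from the following lemma.

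\begin{lemma}\label{lem:duels}
Let $J\ge128$ be an integer, $\alpha_1,\ldots,\alpha_J\in(0,1]$ and $h_0=1$. Let $h_1,\ldots,h_J\le H$ be multiples of $2^9$ such that
\begin{equation}\label{eq:growth}
h_j\ge2^{17}\big(KJ/\alpha_j+h_{j-1}+\alpha_jh_{j-1}^2\big),\qquad1\le j\le J.
\end{equation}
For every first-order algorithm, there is an environment with $\alpha\in\{1,\alpha_1,\ldots,\alpha_J\}$ satisfying \eqref{eq:spike} in which $\Reg_T\ge2^{-10}KJ/\alpha$ with probability at least $1/5$.
\end{lemma}
\begin{proof}
For $j=1,\ldots,J$ in turn, we play a \emph{duel} of level $j$ with each expert $i=2,\ldots,K$. The duel is a sequence of blocks with $\mathcal A=\{\{i\}\}$ and $h=h_j$. It ends after its first threat block or after $N_j=2^{-9}h_j$ push blocks. In the latter case we call it \emph{exhausted}. There are at most $K\sum_jN_j\le H^2$ blocks, so the construction ends by time $T$.

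During a duel with expert $i$, the pushes lower the regret against any other expert by at most $N_j/(2h_j)=2^{-10}$. Let $p_j$ be the probability that some duel of level $j$ is exhausted. By Lemma \ref{lem:block}, it does not depend on $\alpha$.

\emph{Case 1: $p_j\ge1/4$ for some $j$.} Take $\alpha=\alpha_j$, and stop the construction after the first exhausted duel of level $j$. Apply \eqref{eq:azuma} to the scores of each duel of level $j$. The probability that one of these duels is exhausted with fewer than $N_j/8$ actual pushes is at most $Ke^{-N_j/32}\le Ke^{-8K}\le1/20$. So with probability at least $1/5$, we stop after a duel in which some expert $i$ was pushed at least $N_j/8$ times. This expert was the target of at most one threat block at each earlier level. The thresholds at least double from one level to the next, so \eqref{eq:growth} gives
\[
R_{T,i}\ge\frac{N_j}{128}-2^{-10}KJ-\sum_{1\le j'<j}\frac{h_{j'}+\alpha_jh_{j'}^2}8\ge2^{-16}h_j-KJ-h_{j-1}-\alpha_jh_{j-1}^2\ge\frac{KJ}{\alpha_j}.
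\]

\emph{Case 2: $p_j<1/4$ for all $j$.} Take $\alpha=1$ and play all the duels. By Markov's inequality, with probability at least $1/2$, at least $J/2$ levels have no exhausted duel. There are then at least $N=\lceil(K-1)J/2\rceil\ge64$ threat blocks. By \eqref{eq:azuma}, the probability that $N$ threat blocks occur and the first $N$ have total score below $N/8$ is at most $e^{-2}\le1/4$. Expert $1$ is never a target. Hence, with probability at least $1/4$,
\[
R_{T,1}\ge N/128-2^{-10}(K-1)J\ge2^{-10}KJ.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Dividing the losses by $\alpha$ reduces the statement to $\alpha=1$. Lemma \ref{lem:stages} covers $H\le K$. For $H>K$, let $J=\lfloor\log_4(\log H/\log K)\rfloor$. If $J<128$, then $\rho(K,H)\le CK=C\rho(K,K)$, and Lemma \ref{lem:stages} suffices again.

If $J\ge128$, let $\beta=2^{19}KJ$, $\alpha_j=1$ and $h_j=\beta h_{j-1}^2=\beta^{2^j-1}$. Then \eqref{eq:growth} holds, and
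\[
\log h_J\le2^J(20+J)\log K\le4^J\log K\le\log H .
\]
Lemma \ref{lem:duels} gives the result, since $KJ\ge c\rho(K,H)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lowerad}]
As $H\ge2K\ge4$, we have $\log(K\log H)\ge1$. Let $J=\lfloor\log H/(20\log(K\log H))\rfloor$. If $J<128$, then $\widetilde\rho(K,H)\le CK$ and we use Lemma \ref{lem:stages}.

If $J\ge128$, let $\beta=2^{19}KJ$, $h_j=\beta^j$ and $\alpha_j=1/h_{j-1}$. Then \eqref{eq:growth} holds. Since $J\le\log H$, we have $\log h_J\le20J\log(K\log H)\le\log H$. In particular $\alpha_j\ge1/H$. Lemma \ref{lem:duels} gives the first claim.

For a scale-free algorithm, multiply the losses of this environment by $\alpha\le1$. The distribution of the weights is unchanged, and \eqref{eq:spike} still holds. Condition {\bf (H2)} now holds with constant $1$, and the regret is multiplied by $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

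In the two lemmas below, we fix an expert $i$, a number $\lambda>0$ and a predictable sequence $\epsilon_t\in\{0,1\}$.

\begin{lemma}\label{lem:account}
Assume {\bf (H1)} and {\bf (H2)}. Let $b\ge e/\alpha$, $\eta=1/(16b)$ and $y_t=(r_{t,i}\wedge\alpha^{-1})\vee(-b)$. With probability at least $1-e^{-\lambda}$, for all $T\ge1$,
\[
\sum_{t\le T}\epsilon_t\Big(\Delta_{t,i}+\frac\alpha8v_{t,i}\Big)\le\frac1\eta\sum_{t\le T}\epsilon_t\log(1+\eta y_t)+\frac{16b\lambda}{\log(\alpha b)} .
\]
Moreover, $\eta^{-1}\log(1+\eta y_t)\le1/\alpha$ for every $t$.
\end{lemma}
\begin{proof}
By homogeneity take $\alpha=1$. Let $\theta=\log b\ge1$. For $x\ge-1/16$, Taylor's formula gives
\[
(1+x)^{-\theta}\le1-\theta x+\frac{\theta(\theta+1)}2\Big(\frac{16}{15}\Big)^{\theta+2}x^2\le1-\theta x+2\theta bx^2,
\]
because $\theta+1$ and $(16/15)^{\theta+2}$ are both at most $2e^{\theta/2}$. We have $y_t^2\le r_{t,i}^2$ and $y_t\ge r_{t,i}-r_{t,i}^2/4$. With Proposition \ref{prop:var}, we obtain
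\[
\E_{t-1}[(1+\eta y_t)^{-\theta}]\le1-\theta\eta\big(\E_{t-1}[r_{t,i}]-3v_{t,i}/8\big)\le\exp\big(-\theta\eta(\Delta_{t,i}+v_{t,i}/8)\big).
\]
The first claim follows from \eqref{eq:ville}, and the second from $\log(1+x)\le x$.
\end{proof}

\begin{lemma}\label{lem:strikes}
Let $b>0$ and $\gamma>1$. With probability at least $1-e^{-\lambda}$, for all $T\ge1$,
\[
\sum_{t\le T}\epsilon_t\mathbf 1\{r_{t,i}<-b\}\ge\frac{2\lambda}{\log\gamma}\qquad\Longrightarrow\qquad\sum_{t\le T}\epsilon_tv_{t,i}\ge\frac{b^2\lambda}\gamma .
\]
\end{lemma}
\begin{proof}
Markov's inequality gives $\E_{t-1}[\gamma^{\mathbf 1\{r_{t,i}<-b\}}]\le\exp(\gamma v_{t,i}/b^2)$. Apply \eqref{eq:ville} to the variables $\epsilon_t(\mathbf 1\{r_{t,i}<-b\}\log\gamma-\gamma v_{t,i}/b^2)$.
\end{proof}

We now prove the theorem, with $\alpha=1$. For each phase $H$, expert $i$ and level $j\ge0$, let $\epsilon_t$ indicate that step $t$ is predicted in phase $H$ with expert $i$ at level $j$. Apply both lemmas with $b=b_j\ge4$, $\gamma=\sqrt{b_j}$ and $\lambda=\lambda_j$. For $j\ge1$, Bernoulli's inequality and $H\ge16$ give
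\begin{equation}\label{eq:bj}
b_j^4\ge H^{(j+3)/2}\ge2^{j+1}H .
\end{equation}
So the total probability of failure is at most $2\delta\sum_H\sum_{j\ge0}b_j^{-4}\le4\delta\sum_HH^{-2}\le\delta$. We work on the event where all these bounds hold. Fix $T$ and a phase $H$, and let $k=H\wedge K$. We only consider the steps of this phase up to time $T$.

\paragraph{The total wealth.} An update does not increase $\sum_iw_i$, since
\[
\sum_i\frac{w_i(r_{t,i}\wedge1)}{b_{j_i}}\le\sum_i\frac{w_ir_{t,i}}{b_{j_i}}=0 .
\]
An expert leaving level $0$ gives up a wealth of at least $1$. All its resets together give it at most $\sum_{j\ge1}2^{-j-1}=1/2$. Wealths are positive and initially sum to $k$. So their sum never exceeds $k$, and at most $2k$ experts leave level $0$.

\paragraph{The skipped steps.} Let $S$ be the number of steps without an update, including the step that ends the phase. No strike is given at level $0$. Indeed, if $H<K$ such a gradient ends the phase, and if $H\ge K$ all experts leave level $0$ before the first prediction.

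Let $M=H$ if $H<K$, and $M=M_T\vee H$ otherwise. A strike at level $j$ requires $b_j<M$. We have $m_j\le17+4\log(K/\delta)/\log b_j$ and $\sum_{j\ge1}1/\log b_j=10/\log H$. Hence
\begin{equation}\label{eq:skips}
S\le1+2k\sum_{j\ge1:\,b_j<M}m_j\le CH\Big(\log\frac{e\log M}{\log H}+\frac{\log(K/\delta)}{\log H}\Big).
\end{equation}

\paragraph{The regret in a phase.} Fix an expert $i$. In a step with an update, its wealth is multiplied by the factor $1+\eta y_t$ of Lemma \ref{lem:account}. A skipped step contributes at most $1$ to the bound of that lemma. Apart from the skipped steps, the regret against $i$ at a level $j$ that it visits is thus at most
\[
16b_j\Big(\log\frac{w^{\rm end}}{w^{\rm start}}+\frac{\lambda_j}{\log b_j}\Big)-\frac{V_j}8 .
\]
Here $w^{\rm start}$ and $w^{\rm end}$ are its first and last wealths at this level, and $V_j$ is the sum of $v_{t,i}$ over the level.

At level $0$, which only matters if $H<K$, the ratio of wealths is at most $2K/H$. At level $j\ge1$ it is at most $2^{j+1}k\le b_j^4$ by \eqref{eq:bj}. The bound is then at most $32b_j\lambda_j-V_j/8$. If the expert reaches level $j+1\ge2$, Lemma \ref{lem:strikes} gives $V_j\ge b_j^{3/2}\lambda_j$. We set this against the next cost, $32b_{j+1}\lambda_{j+1}\le40b_j^{5/4}\lambda_j$. The regret against $i$ in the phase is therefore at most
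\[
S+16H\Big(\log\frac{2K}H+\frac{\lambda_0}{\log H}\Big)\mathbf 1\{H<K\}+32\sqrt H\lambda_1+\sum_{j\ge1}\lambda_j\Big(40b_j^{5/4}-\frac{b_j^{3/2}}8\Big)_+ .
\]
Only the levels with $b_j<320^4$ contribute to the last sum. Their number is bounded by a numerical constant, so this sum is at most $C\log(K/\delta)$.

Suppose that $H<K$. By \eqref{eq:skips} and $\log K/\log H\le1+\log(K/H)$, the regret in the phase is at most
\[
C\big(\rho(K,H)+H\log(\delta^{-1})\big).
\]
If $H\ge K$, the phase is the last one and $H\le8K$. The regret in the phase is then at most
\[
C\big(\rho(K,M_T\vee K)+H\log(\delta^{-1})\big).
\]

\paragraph{Summing over the phases.} A phase $H>16$ is entered by time $T$ only if $H/2<M_T\wedge K$. So all the phases entered satisfy $H\le16(H_T\wedge K)$. Since $H$ doubles, the sums of $H$, and of $H\log(eK/H)$ over $H<K$, are at most a constant times their last terms. If the last phase is entered, then $M_T\vee K\le16H_T$. We conclude with \eqref{eq:doubling}. \qed

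\subsection{Proof of Theorem \ref{th:upperad}}

Take $\epsilon_t=1$. For every expert, apply Lemma \ref{lem:account} with $(b,\lambda)=(2^l,\lambda_l)$ for all $l$ such that $2^l\ge4/\alpha$. Apply also Lemma \ref{lem:strikes} with $(b,\gamma,\lambda)=(b_j,\gamma_j,\lambda_j)$ for all $j\ge1$. The total probability of failure is at most $2\sum_j\delta/(4j^2)\le\delta$.

Fix $T$ and let $H=M_T\vee2K$. Let $J$ be the number of levels with $b_j<H$. Strikes only occur at these levels. We first check that
\begin{equation}\label{eq:J}
KJ\le C\widetilde\rho(K,H).
\end{equation}
Let $j=J-1\ge1$. Since $H>b_{j+1}=(K^jj!)^{1/4}\ge(Kj)^{j/8}$, we have $j\log(Kj)\le8\log H$. If $Kj\ge\sqrt{K\log H}$, this gives $Kj\le16\widetilde\rho(K,H)$. Otherwise $Kj<\sqrt{K\log H}\le\widetilde\rho(K,H)$. As $K\le2\widetilde\rho(K,H)$, we obtain \eqref{eq:J}.

We have $m_j\le C\log(e/\delta)$ for all $j$. So the number $S$ of skipped steps is at most $CKJ\log(e/\delta)$. The updates preserve the total wealth, which equals $1$, and all wealths are positive.

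Fix an expert $i$, and let $b$ be its threshold at step $T$. Let $l$ be the smallest integer with $2^l\ge b\vee(4/\alpha)$. The account $(i,l)$ has been open at all steps up to $T$. In every update we have $y_t\le r_{t,i}$, and the wealth of the account has grown by a factor of at most $Kl(l+1)\le e^{\lambda_l}$. With $V=\sum_{t\le T}v_{t,i}$, Lemma \ref{lem:account} gives
\[
R_{T,i}\le\frac S\alpha+32\cdot2^l\lambda_l-\frac\alpha8V .
\]
If $b\le4/\alpha$, then $2^l\le8/\alpha$. The middle term is then at most $C\alpha^{-1}(\log(K/\delta)+\log\log(8/\alpha))$.

Otherwise $b=b_{j+1}$ for some $1\le j\le J$, and $2^l\le2b$. The expert has received $m_j$ strikes at level $j$. Lemma \ref{lem:strikes} thus yields $V\ge b_j^2\lambda_j/\gamma_j=b^2\lambda_j/\gamma_j^3$. Moreover $l\le1+j\log_2(Kj)/4\le(Kj)^2$, so that $\lambda_l\le5\lambda_j$. Maximizing over $b$, we get
\[
32\cdot2^l\lambda_l-\frac\alpha8V\le\lambda_j\Big(320b-\frac{\alpha b^2}{8\gamma_j^3}\Big)\le\frac C\alpha(Kj)^{3/4}\log(4Kj^2/\delta)\le\frac C\alpha KJ\log(e/\delta).
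\]
In both cases the result follows from \eqref{eq:J}. \qed

\subsection{Proof of Theorem \ref{th:values}}

Take $\alpha=1$. We first bound the second moment of a difference of losses by a convexity gap of the risk. For $\mathcal F_{t-1}$-measurable $x_0,x_1\in\Lambda_K$ and $0\le s\le1$, let $x_s=(1-s)x_0+sx_1$ and
\[
\phi(s)=(1-s)L_t(x_0)+sL_t(x_1)-L_t(x_s),\qquad\sigma(s)^2=\E_{t-1}[(\nabla\ell_t(x_s)^T(x_1-x_0))^2].
\]
Apply {\bf (H2)} with $y=x_s$, first to $x=x_0$ and then to $x=x_1$. Averaging with weights $1-s$ and $s$ gives $\phi(s)\ge s(1-s)\sigma(s)^2/2$. The function $\phi$ is concave and non-negative, so $\phi(s)\le\phi(s)+\phi(1-s)\le2\phi(1/2)$. Therefore $\sigma(s)^2\le4\phi(1/2)/(s(1-s))$. We have $\int_0^{1/2}(s(1-s))^{-1/2}ds=\arcsin1<1.58$. Minkowski's integral inequality then yields
\begin{equation}\label{eq:gap}
\E_{t-1}[(\ell_t(x_0)-\ell_t(x_{1/2}))^2]\le10\phi(1/2),\qquad\E_{t-1}[(\ell_t(x_0)-\ell_t(x_1))^2]\le40\phi(1/2).
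\end{equation}

Write $Z=Z_{t,i}$ and take $x_0=\pi_t$. For $x_1=e_i$ we have $\phi(1/2)=\E_{t-1}[Z]-\Delta_{t,i}/2$. For $x_1=(\pi_t+e_i)/2$, convexity gives $L_t(x_{1/2})\ge L_t(\pi_t)-\E_{t-1}[r_{t,i}]/4$. In that case $\phi(1/2)\le\E_{t-1}[r_{t,i}]/4-\E_{t-1}[Z]/2$. The two inequalities of \eqref{eq:gap} give, respectively,
\[
\frac{\Delta_{t,i}}2\le\E_{t-1}\Big[Z-\frac{Z^2}{10}\Big],\qquad\E_{t-1}\Big[Z+\frac{Z^2}{20}\Big]\le\frac{\E_{t-1}[r_{t,i}]}2 .
\]
The clipped variable $Y=(Z\wedge5)\vee(-5)$ satisfies $|Y-Z|\le Z^2/20$ and $Y^2\le Z^2$. Using $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we obtain
\[
\E_{t-1}\Big[1+\frac Y{40}\Big]\le1+\frac{\E_{t-1}[r_{t,i}]}{80},\qquad\E_{t-1}\Big[\Big(1+\frac Y{40}\Big)^{-1}\Big]\le1-\frac{\Delta_{t,i}}{80}.
\]
Let $w_{t,i}$ be the product defining $\pi_{t+1,i}$. As in Proposition \ref{prop:bern}, $\sum_iw_{t,i}$ and $e^{R_{t,i}/80}/w_{t,i}$ are supermartingales starting from $K$ and $1$. With probability at least $1-\delta$ they all stay below $2K/\delta$, which proves the first claim. In a deterministic environment they are non-increasing, so $e^{R_{T,i}/80}\le w_{T,i}\le K$. \qed

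\section{Auxiliary results}

The inequality of \citet{V39} states that a non-negative supermartingale starting from $a$ ever exceeds $x>0$ with probability at most $a/x$. In particular, if $(U_t)$ is adapted and $\E_{t-1}[e^{U_t}]\le1$ for all $t$, then
\begin{equation}\label{eq:ville}
\P\Big(\exists T\ge1:\ \sum_{t\le T}U_t>\lambda\Big)\le e^{-\lambda},\qquad\lambda>0.
\end{equation}

Let $X_1,\ldots,X_N\in[0,1]$ be adapted to a filtration, each with conditional expectation at least $1/4$. The inequality of \citet{H63} and \citet{A67} gives
\begin{equation}\label{eq:azuma}
\P(X_1+\cdots+X_N<N/8)\le e^{-N/32}.
\end{equation}
We apply it to the scores of blocks that are selected according to their past. When fewer than $N$ blocks are selected, we complete the sequence with ones.

\end{document}
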